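# The Exact Price of Ensembling under Covariate Shift: High-Dimensional Linear Models with Learners that See the Test Point

Claude

*Autonomous unpublished manuscript*

## Abstract

Comparisons of ensembling with merging usually fix a learner and a weighting scheme. We determine the smallest prediction risk over all learners and all combination rules, when the learners may see the test point but send messages of limited length. We work in a $p$-dimensional linear model with Gaussian coefficients and noise, and a fixed number of clusters of size $O(p)$. The clusters have arbitrary means and may have different covariate laws, each satisfying Talagrand's transport inequality. The test point has a bounded second moment matrix and satisfies a mild tail condition.

Suppose the clusters exchange messages of $o(p^2)$ bits for $T_0$ rounds before seeing the test point and $T_1$ rounds afterwards. The optimal asymptotic risk is then given by step $T_0+2T_1$ of an explicit matrix recursion. Any fixed positive number of final rounds with $o(p)$ bits adds exactly one step. Merging corresponds to the limit of the recursion, which no finite step reaches for nondegenerate designs.

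For two equal isotropic Gaussian clusters, $p/n\to\gamma<1/2$ and a diffuse prior, the least squares efficiency $(1-2\gamma)/(1-\gamma)$ of Ramchandran and Mukherjee is optimal among all learners that report $o(p)$ bits. One report of $O(p\log p)$ bits per cluster raises it to $\sqrt{1-2\gamma}/(1-\gamma)$, and reports of $o(p^2)$ bits can do no better.

## 1 Introduction

When training data fall into clusters with different covariate distributions, one can fit one model to all the data, or fit one model per cluster and combine the predictions. The second strategy often works well in practice [1, 2]. Ramchandran and Mukherjee [3] asked when it should. For least squares on two Gaussian clusters with $p/n\to\gamma$, they showed that the best weighted ensemble has efficiency $(1-2\gamma)/(1-\gamma)$ relative to merging, even when its weights depend on the test point. For centered random forests in fixed dimension, their upper bounds favor ensembling. They attributed the contrast to the bias of the learner.

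This leaves open whether the loss belongs to least squares or to ensembling itself. A biased learner, a nonlinear combination rule, or a cleverer use of the test point might remove it.

Exact risks are known for weighted least squares and ridge ensembles [4, 5], including under shifts of the cluster means [6]. Those results concern particular learners. The lower bounds of [7, 8] cover arbitrary communication protocols but determine risks only up to constant factors, and in the proportional regime the constant is the whole question. Quadratic memory barriers are known for streaming regression [9, 10], and exact limits are known for first order algorithms [11]. These concern recovery of the coefficient vector. An ensemble has an easier task: it must produce one number, and every learner knows which number is wanted.

In this paper we find the exact optimum for that task in the linear model. Knowing the test point has a precise value: **a round of communication held after the test point arrives is worth exactly two rounds held before.** Ordinary ensembles, in which each cluster reports a few numbers, form the first level of the resulting hierarchy. Neither larger models nor stacking weights can move them past it.

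Several ingredients have precedents.

- The optimal recursion is a matrix form of expectation propagation [12, 13]. Its first step is a Bayesian committee machine [14] with averaged covariances, and its fixed point has the form of operator-valued subordination [15].
- Evaluating a bilinear form from both ends is familiar from Gauss quadrature [16].
- Our lower bound follows the pattern of pointer chasing [17]. It removes the effect of a message by moving the sender's input slightly, an idea used for the Gap-Hamming problem in [18].
- Lemma 4 is in the spirit of the intrinsic freeness of [19].

The main new step is Lemma 5. It shows that replacing each cluster's data by an optimal transport copy, independent of all messages, preserves an alternating matrix product at the scale of a single prediction.

Following [3], we call an algorithm trained on one cluster a single cluster learner (SCL). The *Merged* predictor is the posterior mean given all the data. Section 2 states the results, Section 3 discusses their scope, and the Appendix contains the proofs.

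## 2 Main results

Section 2.1 defines the model and the class of ensembles. Section 2.2 gives their optimal risk, Section 2.3 compares it with merging, and Section 2.4 returns to least squares.

### 2.1 Mathematical Formalization

We write $|\cdot|$ for the Euclidean or Frobenius norm and $\|\cdot\|$ for the operator norm. There are $K\ge2$ clusters. Cluster $t$ observes $(Y_t,X_t)$, where $X_t\in\mathbb R^{n_t\times p}$ and

$$Y_t=X_t\beta+\varepsilon_t,\qquad X_t=\mathbf 1\mu_t^T+Z_t,\qquad \beta=\theta/\sqrt p .$$

The variables $Z_1,\dots,Z_K,\varepsilon_1,\dots,\varepsilon_K,\theta$ and the test point $x_\star$ are independent. For a constant $\kappa$ we assume the following.

**(A1)** $n_t\le\kappa p$, $\varepsilon_t\sim N(0,I)$ and $\theta\sim N(0,\Lambda^{-1})$, with $\kappa^{-1}I\preceq\Lambda\preceq\kappa I$.

**(A2)** The means $\mu_t$ are arbitrary deterministic vectors. The matrix $Z_t$ has mean zero, and its law $P_t$ satisfies Talagrand's inequality
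$$W_2^2(P,P_t)\le\kappa\,\mathrm{KL}(P\|P_t)\quad\text{for every law }P,$$
where the Wasserstein distance uses the Frobenius norm.

**(A3)** $\Sigma_\star=\mathbb E x_\star x_\star^T$ has $\|\Sigma_\star\|\le\kappa$, and $\mathbb E\big[|x_\star|^2\mathbf 1\{|x_\star|^2>\kappa p\}\big]\le\kappa$.

Assumption (A2) allows independent Gaussian rows with any bounded covariances, which need not commute across clusters. It also allows independent rows that are uniform on boxes with bounded sides, or uniformly strongly log-concave [20, 21]. The risk of a prediction $\hat Y$ is $\mathcal R(\hat Y)=\mathbb E(\hat Y-x_\star^T\beta)^2$.

> **Algorithm 1: Ensembling with schedule $(T_0,T_1,T_2)$ and budgets $(B,b)$**
>
> In each round, all clusters simultaneously broadcast a message. A message is any measurable function of the sender's data, shared independent randomness, and everything announced earlier.
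>
> 1. Hold $T_0$ *long* rounds, with messages of $B$ bits.
> 2. Announce $x_\star$.
> 3. Hold $T_1$ more long rounds.
> 4. Hold $T_2$ *short* rounds, with messages of $b$ bits.
> 5. Output any function of $x_\star$, the messages and the shared randomness.

Every function may depend on the laws in (A1)–(A3). The *level* of the ensemble is

$$r=T_0+2T_1+\min(T_2,1).$$

The schedule $(0,0,1)$ describes the usual ensembles. Each SCL reports its prediction at $x_\star$, and perhaps a variance or a gating score. Reporting these to polynomial precision takes $O(\log p)$ bits. The SCL itself is unrestricted: it may be a forest with infinitely many trees, or it may store its entire training set. Weights fitted on the pooled data are treated in Theorem 2.

### 2.2 The Optimal Ensemble

Let $G_t=Z_t^TZ_t/p$. Starting from $\Gamma_t^0=0$, define the deterministic matrices

$$\Lambda_t^j=\Lambda+\sum_{s\ne t}\Gamma_s^{j-1},\qquad \Gamma_t^j=\Big(\mathbb E(\Lambda_t^j+G_t)^{-1}\Big)^{-1}-\Lambda_t^j, \tag{1}$$

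and put

$$V_r=\Big(\Lambda+\sum_t\Gamma_t^r\Big)^{-1},\qquad R_r=\frac1p\operatorname{tr}(\Sigma_\star V_r).$$

Thus $\Gamma_t^j$ is the precision that cluster $t$ contributes when the prior and the other clusters supply precision $\Lambda_t^j$.

We next construct a predictor with risk close to $R_r$. Define

$$A_t^j=(\Lambda_t^j+G_t)^{-1}(\Lambda_t^j+\Gamma_t^j)-I,\qquad \zeta_t=Z_t^T\varepsilon_t/\sqrt p,\qquad d_t=G_t\theta+\zeta_t .$$

By (1), $\mathbb EA_t^j=0$. When $\mu_t=0$ we have $d_t=X_t^TY_t/\sqrt p$. Otherwise $d_t$ can be approximated by centering the data within the cluster (Lemma 2).

A *path* $w$ is a possibly empty sequence of cluster labels in which consecutive labels differ, and $|w|$ is its length. For paths of length at most $r$, set

$$x_\emptyset=V_rx_\star,\qquad x_{wt}=A_t^{r-|w|}x_w .$$

Finally, let

$$h=\sum_{|w|\le r}x_w,\qquad h_t=\sum_{\substack{|w|<r\\ w\text{ does not end in }t}}(x_w+x_{wt}),\qquad \hat Y_r=\frac1{\sqrt p}\sum_th_t^Td_t .$$

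**Lemma 1.** *For every $r\ge1$,*

$$\sqrt p\,(x_\star^T\beta-\hat Y_r)=h^T\Big(\Lambda\theta-\sum_t\zeta_t\Big)+\sum_t\ \sum_{\substack{|w|=r\\ w\text{ does not end in }t}}x_w^T\zeta_t . \tag{2}$$

The first term in (2) is essentially unpredictable even from the merged data. Each remaining term is a product of $r+1$ centered matrices, in which neighbors belong to different clusters. An ensemble of level $r$ falls one matrix short of evaluating it.

**Theorem 1.** *Assume (A1)–(A3), let $p\ge2$, and fix a schedule of level $r\ge1$. There is a constant $C$, depending only on $K$, $\kappa$ and the schedule, such that the following hold.*

*(i) Every ensemble $\hat Y$ with this schedule and budgets $(B,b)$ satisfies*
$$\mathcal R(\hat Y)\ \ge\ R_r-C\left(\frac B{p^2}+\frac bp+\sqrt{\frac{\log p}p}\right).$$

*(ii) Some ensemble with this schedule, $B\le Cp\log p$ and $b\le C\log p$ has risk at most $R_r+C\sqrt{(\log p)/p}$.*

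Consider what this says when each SCL sends a single report after seeing $x_\star$. The optimal risk has three plateaus.

| Bits per report | Optimal risk, up to $o(1)$ |
|---|---|
| from $C\log p$ to $o(p)$ | $R_1$ |
| from $Cp\log p$ to $o(p^2)$ | $R_2$ |
| at least $Cp^2\log p$ | the risk of merging |

On the first plateau, $\hat Y_1$ is a matrix-weighted combination of local ridge estimates. On the second, each cluster also sends the vector $A_t^2V_2x_\star$, which records how its own design distorts the test direction. Pairing this vector with the other clusters' estimates corrects part of the error. Nothing more can be gained with $o(p^2)$ bits. On the third plateau, the clusters send their sufficient statistics.

If the same $o(p^2)$ bits are sent before $x_\star$ is known, the risk stays at $R_1$. The middle plateau therefore comes entirely from knowing the test point.

Stacking fits its weights on all the training data, which Algorithm 1 does not explicitly allow. The next result covers stacking and any other way of choosing weights that do not depend on the test point.

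**Theorem 2.** *Assume (A1)–(A3) and $\mathbb E\exp\{(a^Tx_\star)^2/\kappa\}\le2$ for every unit vector $a$. Take a schedule $(T_0,0,1)$. Then Theorem 1(i) still holds if the output may also use an arbitrary $b$-bit function $\omega$ of the entire training set.*

### 2.3 Comparison with Merging

Let $R_M$ be the risk of the Merged predictor.

**Theorem 3.** *Assume (A1)–(A3). There are $C<\infty$ and $c,\rho\in(0,1)$, depending only on $K$ and $\kappa$, such that the following hold.*

*(i) The sequence $R_r$ decreases to a limit $R_\infty$, with $R_r-R_\infty\le C\rho^r$. Moreover $R_M-R_\infty\to0$ as $p\to\infty$.*

*(ii) Suppose also that $n_t\ge p/\kappa$, that each $Z_t$ has i.i.d. rows with covariance at least $I/\kappa$, and that $\operatorname{tr}\Sigma_\star\ge p/\kappa$. Then, for all large $p$ and all $r\ge0$,*
$$R_r-R_{r+1}\ge c^{\,r+1}.$$

Under the conditions of (ii), every ensemble with a fixed schedule, $B=o(p^2)$ and $b=o(p)$ loses to merging by a constant. Coming within $\delta$ of merging requires a level of order $\log(1/\delta)$, and such a level suffices.

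An ensemble can still beat the merged version of *its own* learner. In our setting, an ordinary ensemble can do so only if that merged learner is suboptimal by at least $R_1-R_\infty-o(1)$.

### 2.4 Linear Least Squares Revisited

**Corollary 4.** *Let the $Z_t$ have i.i.d. standard Gaussian entries, let $x_\star\sim N(0,I)$, and let $\Lambda=\lambda I$. Suppose $n_t/p\to\alpha_t>1$, and put $\gamma=1/\sum_t\alpha_t$. As $p\to\infty$ and then $\lambda\downarrow0$,*
$$\frac{R_M}{R_1}\to\frac{1-K\gamma}{1-\gamma}.$$
*If $K=2$ and $\alpha_1=\alpha_2$, then also*
$$\frac{R_M}{R_2}\to\frac{\sqrt{1-2\gamma}}{1-\gamma}.$$

The first limit is the efficiency of inverse variance weighted least squares [3, 4]. By Theorems 1 and 2, no learner reporting $o(p)$ bits improves on it, even with stacking. The second limit shows what one vector per cluster recovers. The table gives the limiting efficiencies for two equal clusters, computed from (10) in the Appendix.

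| $\gamma$ | level 1 | level 2 | level 3 |
|---|---|---|---|
| 0.25 | 0.667 | 0.943 | 0.992 |
| 0.40 | 0.333 | 0.745 | 0.927 |
| 0.45 | 0.182 | 0.575 | 0.845 |

## 3 Discussion

In the high-dimensional linear model, the loss found in [3] is the cost of keeping the clusters apart. Changing the learner does not reduce it. Longer messages do reduce it, most effectively when they are sent after the test point is known.

Our results need a correctly specified linear model, Gaussian coefficients and noise, known cluster labels, and fixed numbers of clusters and rounds. They do not address forests in fixed dimension. The optimal ensemble uses the matrices (1), and hence knowledge of the covariate laws, while the lower bounds hold even with that knowledge. We have not determined the risk in the transition windows $b\asymp p$ and $B\asymp p^2$. It is also open whether the doubling of rounds persists for generalized linear models.

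## A Appendix

Constants $C,c>0$ may change from line to line. We write $x=x_\star$ and

$$\eta=\frac B{p^2}+\frac bp+\frac{\log p}{p}.$$

For a vector $v$, let $[v]$ be the result of rounding each coordinate toward zero to a multiple of $1/p$. If $v$ has at most $Cp$ coordinates and $|v|\le C\sqrt p$, then $[v]$ takes $Cp\log p$ bits and $|v-[v]|\le Cp^{-1/2}$.

### A.1 Preliminaries and proof of Lemma 1

Talagrand's inequality has two standard consequences for a Lipschitz function $f$ [21, Chapter 22].

- The Poincaré inequality $\operatorname{Var}f(Z_t)\le C\,\mathbb E|\nabla f|^2$ holds, where $|\nabla f|$ is the local Lipschitz constant. It extends to functions of several $Z_t$ by tensorization.
- If $f$ is $1$-Lipschitz, then $\mathbb P(|f-\mathbb Ef|>a)\le2e^{-ca^2}$.

A net argument then gives $\mathbb P(\|Z_t\|>C\sqrt p+a)\le2e^{-ca^2}$. Hence $\|G_t\|$ has bounded moments of every order, and $\|G_t\|\le C$ outside an event of probability $Ce^{-cp}$.

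For $L\succ0$, let $\Gamma_t(L)=(\mathbb E(L+G_t)^{-1})^{-1}-L$. Minimize $\mathbb E\,\psi^T(L+G_t)\psi$ over random vectors $\psi$ with mean $y$. The minimizer makes $(L+G_t)\psi$ deterministic, so it is $\psi=(L+G_t)^{-1}(L+\Gamma_t(L))y$. Subtracting $y^TLy$ from the minimum gives

$$y^T\Gamma_t(L)y=\min_{\mathbb E\psi=y}\mathbb E\big[\psi^TG_t\psi+(\psi-y)^TL(\psi-y)\big]. \tag{3}$$

In particular $0\preceq\Gamma_t(L)\preceq\mathbb EG_t$. So all the matrices $\Lambda_t^j$ and $V_r$ have eigenvalues in $[c,C]$.

*Proof of Lemma 1.* The definition of $A_t^j$ gives
$$G_t(y+A_t^jy)=\Gamma_t^jy-\Lambda_t^jA_t^jy .$$
Apply this to each term of $\sum_tG_th_t$. The coefficient of $x_\emptyset$ is $\sum_t\Gamma_t^r=V_r^{-1}-\Lambda$. If $w$ has length $k\in\{1,\dots,r\}$ and ends in $s$, the coefficient of $x_w$ is
$$\sum_{t\ne s}\Gamma_t^{r-k}-\Lambda_s^{r-k+1}=-\Lambda,$$
where the case $k=r$ uses $\Gamma_t^0=0$. Therefore $\sum_tG_th_t=x-\Lambda h$, and

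$$\sqrt p\,(x^T\beta-\hat Y_r)=h^T\Lambda\theta-\sum_th_t^T\zeta_t. \tag{4}$$

The vector $h-h_t$ is the sum of $x_w$ over paths of length $r$ that do not end in $t$. This proves (2). ∎

### A.2 Removing the cluster means

Put $H=\Lambda+\sum_tG_t$ and $d=\sum_td_t$, so that $H\theta-d=\Lambda\theta-\sum_t\zeta_t$. Let $\mathcal D$ be the $\sigma$-field generated by the training data, $x$ and the shared randomness.

**Lemma 2.** *(i) If $N$ is a function of $Z_1,\dots,Z_K$ with $\|N\|\le C$, then*
$$\mathbb E\Big(\mathbb E\big[(Nx)^T(H\theta-d)\mid\mathcal D\big]\Big)^2\le C .$$

*(ii) Let $\hat Y$ be a sum of boundedly many terms $p^{-1/2}x^TN_1\cdots N_kd_t$, with $k$ bounded. Suppose each $N_i$ is a bounded deterministic matrix or one of $G_s$, $H^{-1}$, $(\Lambda_s^j+G_s)^{-1}$. Let $\Pi_s=I-\mathbf 1\mathbf 1^T/n_s$. Obtain $\hat Y^\circ$ by replacing every $G_s$ with $X_s^T\Pi_sX_s/p$ and every $d_s$ with $X_s^T\Pi_sY_s/\sqrt p$. Then $\mathbb E(\hat Y-\hat Y^\circ)^2\le C/p$.*

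*Proof.* (i) Let $P$ be the projection onto the span of the $\mu_t$. Enlarge $\mathcal D$ by revealing $P\theta$. The training data are then equivalent to the pairs $(Z_t,Z_t\beta+\varepsilon_t)$. On the affine space where $P\theta$ is fixed, the conditional density of $\theta$ is proportional to $\exp(-\theta^TH\theta/2+d^T\theta)$. So $(I-P)(H\theta-d)$ has conditional mean zero.

Given only $x$ and the $Z_t$, the vector $H\theta-d$ has mean zero and covariance $H$. By (A3), the remaining part satisfies
$$\mathbb E\big((PNx)^T(H\theta-d)\big)^2\le\kappa\,\mathbb E\big[\|H\|\,|PN|^2\big]\le C,$$
because $P$ has rank at most $K$.

(ii) We have $\Pi_sX_s=\Pi_sZ_s$ and $\Pi_sY_s=\Pi_s(Z_s\beta+\varepsilon_s)$. Each $N_i$, and each linear map $(\theta,\varepsilon_t)\mapsto d_t$, therefore changes by a matrix of rank at most $K$. Consequently
$$\hat Y-\hat Y^\circ=p^{-1/2}x^TN(\theta^T,\varepsilon_1^T,\dots,\varepsilon_K^T)^T,$$
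where $N$ depends only on the $Z_t$, has bounded rank, and satisfies $\mathbb E\|N\|^2\le C$. The second moment is at most $C\,\mathbb E|N|^2/p\le C/p$. ∎

### A.3 Transport copies and alternating products

**Lemma 3.** *Let $Z\sim P_t$, and let $M$ be a random variable on the same space with at most $2^k$ values. Using $(Z,M)$ and an independent uniform variable, one can construct $Z'\sim P_t$ that is independent of $M$ and satisfies $\mathbb E|Z-Z'|^2\le\kappa k$.*

*Proof.* For each value of $M$, couple the conditional law of $Z$ optimally with $P_t$. By (A2), the average cost is at most $\kappa I(Z;M)\le\kappa k$. ∎

We also apply Lemma 3 conditionally on other variables. The optimal couplings can be chosen measurably [21, Corollary 5.22].

A *factor owned by $t$* is a matrix function $F(Z_t)$, with at most $Cp$ rows and columns, such that for all $z,z'$,

$$\mathbb EF(Z_t)=0,\qquad\|F(z)\|\le C,\qquad|F(z)-F(z')|\le C|z-z'|/\sqrt p .$$

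Transposing a factor, or multiplying it by a bounded deterministic matrix, gives a factor.

Each $A_t^j$ is a factor. Indeed, the differential of $Q=(\Lambda_t^j+z^Tz/p)^{-1}$ is $-Q(dz^Tz+z^Tdz)Q/p$, and $\|zQ\|^2/p\le\|Q\|\le C$.

An *alternating product* is a nonempty product of boundedly many factors in which neighbors have different owners. If $F$ is such a product and $|v|\le C\sqrt p$, then $z=Fv$ is a $C$-Lipschitz function of the $Z_t$. Let $\mathbb E_*$ integrate over some of the $Z_t$, holding the others fixed. By the Poincaré inequality, $z$ has covariance at most $CI$ under $\mathbb E_*$. So for any fixed matrix $\Delta$ with $\|\Delta\|\le C$,

$$\mathbb E_*|\Delta z|^2\le C|\Delta|^2+C|\mathbb E_*z|^2. \tag{5}$$

**Lemma 4.** *Suppose the alternating product $F=F_1\cdots F_m$ contains a factor not owned by $s$. Then, for every deterministic $v$,*
$$\mathbb E\big|\mathbb E[F\mid Z_s]\,v\big|^2\le C\,\frac{\log p}p\,|v|^2 .$$

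*Proof.* Take $|v|=\sqrt p$ and use induction on $m$, simultaneously for all $s$. If $s$ owns $F_1$, pull $F_1$ out of the conditional expectation and apply the induction hypothesis. So assume that $s$ does not own $F_1$. For $m=1$ the conditional mean is zero.

Let $m\ge2$, let $q$ own $F_m$, and put $v'=[F_mv]$. Lemma 3 gives $Z_q'$, independent of $v'$, with $\mathbb E|Z_q-Z_q'|^2\le Cp\log p$. Write $F_i'$ for $F_i$ with $Z_q'$ in place of $Z_q$. Up to a rounding error of norm $Cp^{-1/2}$,
$$Fv-F_1'\cdots F_{m-1}'v'=\sum_{i<m,\ q\text{ owns }F_i}F_1'\cdots F_{i-1}'\Delta_iz_i,$$
where $\Delta_i=F_i-F_i'$ and $z_i=F_{i+1}\cdots F_mv$.

Here $\mathbb E|\Delta_i|^2\le C\log p$, and $q$ does not own $F_{i+1}$. Condition on $(Z_q,Z_q')$. Then (5) and the induction hypothesis give $\mathbb E|\Delta_iz_i|^2\le C\log p$.

It remains to bound the conditional mean of $F_1'\cdots F_{m-1}'v'$ given $Z_s$. By Jensen's inequality we may also condition on $v'$ if $s\ne q$, and on $Z_q'$ if $s=q$. In either case we obtain the conditional mean of a shorter alternating product given its $s$-th argument, applied to $v'$. The vector $v'$ is independent of all the arguments of that product, so the induction hypothesis applies. ∎

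### A.4 Products of length $r+1$ cannot be predicted

**Lemma 5.** *Fix an ensemble of level $r\ge1$. Let $\mathcal F$ be generated by $x$, the messages and the shared randomness. Let $F$ be an alternating product of $r+1$ factors, and let $u_0=x\mathbf 1\{|x|^2\le\kappa p\}$. Let $v_0$ be a function of the noise vectors with $|v_0|\le C\sqrt p$ and $\mathbb Ev_0v_0^T\preceq I$. Then $W=u_0^TFv_0/\sqrt p$ satisfies*
$$\mathbb E\big(\mathbb E[W\mid\mathcal F]\big)^2\le C\eta .$$

*Proof.* Number the rounds $j=1,\dots,J$, where $J=T_0+T_1+T_2$. We enlarge the messages so that they consume $F$ from its ends.

- In each long round $j$, the owner of the rightmost unused factor $F_i$ also sends $v_j=[F_iv_{j-1}]$.
- In each long round $j>T_0$, the owner of the leftmost unused factor $F_i$ also sends $u_j=[F_i^Tu_{j-1}]$.

Those factors are then called *used*. A vector that is not updated in a round keeps its previous value. After the long rounds, $1+\min(T_2,1)$ factors remain unused.

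Long messages now have at most $C\eta p^2$ bits, and short ones have at most $\eta p$ bits. The vectors $u_j$ and $v_j$ have norm at most $C\sqrt p$, and they lie within $Cp^{-1/2}$ of the corresponding unrounded products.

**Step 1: copies independent of the messages.** Let $\mathcal G_0$ be generated by $\theta$, the noise, $x$ and the shared randomness. Let $\mathcal G_j$ also include the enlarged messages of the first $j$ rounds. Let $\xi_t$ consist of $Z_t$ and a private sequence of independent uniform variables.

The round $j$ message of cluster $t$ is a function of $\xi_t$ and $\mathcal G_{j-1}$. By induction, $\xi_1,\dots,\xi_K$ are conditionally independent given each $\mathcal G_j$.

Set $Z_t^0=Z_t$. In round $j$, apply Lemma 3 conditionally on $\mathcal G_{j-1}$, to $Z_t^{j-1}$ and the message of cluster $t$. Call the result $Z_t^j$. By induction the following hold.

(a) $Z_t^j$ is a function of $\xi_t$ and $\mathcal G_{j-1}$.

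(b) Given $\mathcal G_j$, the tuple $(Z_1^j,\dots,Z_K^j)$ has law $P_1\otimes\dots\otimes P_K$.

(c) $\mathbb E|Z_t^j-Z_t^{j-1}|^2$ is at most $C\eta p^2$ in a long round and at most $C\eta p$ in a short round.

The first $T_0$ rounds do not involve $x$, so we choose their couplings without reference to $x$. Hence:

(d) $x$ is independent of the collection $(Z_t^j)_{t\le K,\,j\le T_0}$.

Write $F_i^j$ for $F_i$ evaluated at its owner's $j$-th copy. Define $W_j$ as $p^{-1/2}u_j^T(\cdots)v_j$, where the dots stand for the product of the $F_i^j$ over the factors still unused after round $j$. Then $W_0=W$.

The product in $W_J$ has either one factor, or two factors with different owners. So (b) gives $\mathbb E[W_J\mid\mathcal G_J]=0$. Since $\mathcal F\subset\mathcal G_J$, it suffices to prove

$$\mathbb E(W_j-W_{j-1})^2\le C\eta\qquad\text{for each }j. \tag{6}$$

**Step 2: the broadcast vectors are spread out.** Let $F_i$ be the rightmost factor unused after round $j-1$. For $1\le j\le T_0+T_1+1$, put
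$$\delta_j=(F_i^0-F_i^{j-1})v_{j-1}.$$
We claim that

$$\mathbb E|\delta_j|^2\le C\eta p,\qquad\mathbb E|\Delta v_j|^2\le C\eta p . \tag{7}$$

In the second bound, $j$ is a long round and $s$ is any cluster other than the sender of $v_j$. The matrix $\Delta$ is any function of $\xi_s$ and $\mathcal G_{j-1}$ with $\|\Delta\|\le C$ and $\mathbb E|\Delta|^2\le C\eta p$.

We have $\delta_1=0$. Suppose the first bound holds for a long round $j$. Up to rounding,
$$v_j=F_i^{j-1}v_{j-1}+\delta_j .$$
Given $\mathcal G_{j-1}$ and $\xi_s$, the argument of $F_i^{j-1}$ has its original law. So the first term has conditional mean zero, and (5) proves the second bound for $j$.

Next, $\delta_{j+1}=\Delta v_j$ with $\Delta=F_{i-1}^0-F_{i-1}^j$. This $\Delta$ is admissible by (a), (c) and alternation, which gives the first bound for $j+1$. The claim follows.

The same two bounds hold at the left end, for $u_j$ with $j>T_0$. There the induction starts from
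$$\mathbb E|(F_1^0-F_1^{T_0})^Tu_0|^2\le C\eta p,$$
which follows from (c), (d) and (A3).

**Step 3: replacing one cluster at a time.** Fix $j$. For a set $S$ of clusters, obtain $W^S$ from $W_{j-1}$ by two changes.

- If a cluster in $S$ sends $v_j$, replace $F_i^{j-1}v_{j-1}$ by $v_j$. Do the same at the left end if a cluster in $S$ sends $u_j$.
- Evaluate all other factors owned by clusters in $S$ at the $j$-th copy.

Then $W^\emptyset=W_{j-1}$ and $W^{\{1,\dots,K\}}=W_j$. Each $W^S$ has the form $u^T\tilde Fv/\sqrt p$, where $\tilde F$ is an alternating product, $u\in\{u_{j-1},u_j\}$ and $v\in\{v_{j-1},v_j\}$. Given $\mathcal G_{j-1}$ and the round $j$ messages of $S$, the vectors $u,v$ are fixed and the arguments of $\tilde F$ have their original product law. In particular, those arguments are independent of $(u,v)$.

Add the clusters to $S$ one at a time, taking the senders of $u_j$ and $v_j$ last. When $s$ is added, both $W^S$ and $W^{S\cup\{s\}}$ contain a factor not owned by $s$:

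- In a long round, if $s$ is not a sender, the rightmost factor of $W_{j-1}$ is still present.
- If $s$ is a sender, the neighbor of a factor that it uses remains unused after the round.
- In a short round, there are two factors with different owners.

Let $\mathbb E_*$ and $\operatorname{Var}_*$ condition on $\mathcal G_{j-1}$, $\xi_s$ and the round $j$ messages of $S$. Under this conditioning, the arguments belonging to clusters other than $s$ have their original product law. We bound the conditional mean and variance of $W^{S\cup\{s\}}-W^S$ separately.

**Step 4: conditional means.** For either of the two expressions, the conditional mean is $u^TNv/\sqrt p$, where $N$ is the conditional mean of $\tilde F$ given its $s$-th argument. By Step 3, $N$ is independent of $(u,v)$. When computing the second moment, we may therefore replace $N$ by a copy independent of all other variables.

Next replace $u,v$ by the unrounded products $\bar u,\bar v$. This changes $u^TNv/\sqrt p$ by at most $Cp^{-1/2}$. The vector $\bar u$ depends only on $x$ and the original $Z_t$. The vector $\bar v$ is a bounded matrix function of the original $Z_t$, applied to $v_0$. Integrate over $v_0$, and then apply Lemma 4 to $\tilde F^T$. This gives

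$$\frac1p\,\mathbb E(\bar u^TN\bar v)^2\le\frac Cp\,\mathbb E|N^T\bar u|^2\le C\,\frac{\log p}p .$$

Both conditional means thus have second moment at most $C\eta$.

**Step 5: conditional variances.** Expand $W^{S\cup\{s\}}-W^S$ as a telescoping sum, making the replacements from left to right. There are two kinds of terms.

Replacing an end factor by a broadcast vector gives a term $\delta^Tz/\sqrt p$. Here $\delta$ is fixed under $\mathbb E_*$, $z$ is $C$-Lipschitz, and $\mathbb E|\delta|^2\le C\eta p$ by (7) or its left-hand version. By the Poincaré inequality, its expected conditional variance is at most $C\eta$.

Replacing $F_i^{j-1}$ by $F_i^j$ gives a term $y^T\Delta z/\sqrt p$, with $\Delta=F_i^j-F_i^{j-1}$ fixed under $\mathbb E_*$. Here $y^T$ is the product to the left of $F_i$ in $W^{S\cup\{s\}}$, and $z$ is the product to its right in $W^S$. Both vectors are $C$-Lipschitz, so

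$$\operatorname{Var}_*\big(y^T\Delta z/\sqrt p\big)\le\frac Cp\,\mathbb E_*\big(|\Delta z|^2+|\Delta^Ty|^2\big). \tag{8}$$

In a short round, $\mathbb E|\Delta|^2\le C\eta$ and $|y|,|z|\le C\sqrt p$. So (8) has expectation at most $C\eta$.

In a long round, $\mathbb E|\Delta|^2\le C\eta p$, and there are two cases for $z$.

- If $z$ contains a factor, its first factor is not owned by $s$. Then (5), Lemma 4 and the independence noted in Step 3 give $\mathbb E|\Delta z|^2\le C\eta p+C\log p\le C\eta p$.
- Otherwise $z=v_j$, sent by a cluster other than $s$, and (7) gives the same bound.

The same two cases apply to $y$. There is one further case, $y=u_0$ with $j\le T_0$, in which (d) and (A3) give $\mathbb E|\Delta^Tu_0|^2\le C\eta p$.

So (8) always has expectation at most $C\eta$. Summing over the boundedly many terms and clusters, and using Step 4, proves (6). ∎

### A.5 Proof of Theorem 1

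**Computing $\hat Y_r$.** By Lemma 2(ii), we may center the data within clusters at a mean squared cost of $C/p$. The resulting statistic is a sum of boundedly many terms

$$p^{-1/2}x^TN_1\cdots N_k,\qquad k\le r, \tag{9}$$

where each $N_i$ is known to one cluster and $N_k$ is a vector. Evaluate all these terms in parallel.

In each long round, one more factor is multiplied in from the right and the resulting vector is broadcast. In each long round after $x$ is announced, one more factor is also multiplied in from the left. This handles up to $T_0+2T_1$ factors. If a factor remains, then $T_2\ge1$, and its owner reports the scalar (9) in a short round.

By linearity, the clusters may rescale a nonzero $x$ to norm $\sqrt p$ and undo the scaling at the end. Outside an event of probability $Ce^{-cp}$, all the matrices in (9) have norm at most $C$ and all broadcast vectors have norm at most $C\sqrt p$. Clip every broadcast number at $\pm Cp$ and round it to a multiple of $p^{-2}$. On the exceptional event, the rescaled output is polynomially bounded in $p$. We obtain an ensemble $\hat Y_r'$ with the budgets in (ii) and
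$$\mathbb E(\hat Y_r'-\hat Y_r)^2\le C/p .$$

**Optimality of $\hat Y_r'$.** Given any ensemble $\hat Y$, append the messages of $\hat Y_r'$ to it. This increases $\eta$ by at most a constant factor. Let $\mathcal F$ be the resulting $\sigma$-field, and put $e=x^T\beta-\hat Y_r$. We claim that
$$\mathbb E\big(\mathbb E[e\mid\mathcal F]\big)^2\le C\eta .$$

The first term of (2) is covered by Lemma 2(i), since $\mathcal F\subset\mathcal D$.

For a remaining term $x_w^T\zeta_t/\sqrt p$, make three replacements:

- Replace $x$ by $u_0$.
- Replace $\varepsilon_t$ by $v_0=\varepsilon_t\mathbf 1\{|\varepsilon_t|\le C\sqrt p\}$.
- Inside $\zeta_t$, replace $Z_t$ by $\hat Z_t-\mathbb E\hat Z_t$, where $\hat Z_t$ is the Frobenius projection of $Z_t$ onto the convex set $\{\|z\|\le C\sqrt p\}$.

The term is linear in $x$, and its conditional second moment given $x$ is at most $C|x|^2/p$. By (A3), the first replacement therefore costs at most $C/p$ in mean square. The other two have exponentially small cost.

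Projection onto a convex set is $1$-Lipschitz, so $(\hat Z_t-\mathbb E\hat Z_t)^T/\sqrt p$ is a factor. Absorb $V_r$ into the first factor. The term now has the form in Lemma 5, because $w$ has length $r$ and does not end in $t$. This proves the claim.

It follows that $\mathbb E[x^T\beta\mid\mathcal F]$ is within $C\eta$ of $\hat Y_r'$ in mean square. By Pythagoras' theorem,
$$\mathcal R(\hat Y)\ge\mathcal R\big(\mathbb E[x^T\beta\mid\mathcal F]\big)\ge\mathcal R(\hat Y_r')-C\eta .$$

**The risk of $\hat Y_r'$.** Apply the claim to the ensemble $\hat Y_r'$ itself, for which $\eta\le C(\log p)/p$. By (4), $e$ and $\hat Y_r$ have bounded second moments. Hence $|\mathbb E[e\hat Y_r]|\le C\sqrt{(\log p)/p}$.

Again by (4), $\mathbb E[e\,x^T\beta]=\mathbb E[h^Tx]/p$. The empty path contributes $R_r$ to this quantity. By Lemma 4, each other path contributes $O(\sqrt{(\log p)/p})$. Therefore
$$\mathbb Ee^2=\mathbb E[e\,x^T\beta]-\mathbb E[e\hat Y_r]=R_r+O\big(\sqrt{(\log p)/p}\big).$$
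The same estimate holds for $\mathcal R(\hat Y_r')$, which proves both parts. ∎

### A.6 Proof of Theorem 2

Here $r=T_0+1$. Since $\omega$ is $\mathcal D$-measurable, Lemma 2(i) still applies. Following Section A.5, it suffices to show that
$$\mathbb E\big(\mathbb E[x^Ty\mid\mathcal F,\omega]\big)^2\le C\eta p,\qquad y=F_1\cdots F_{r+1}v_0 .$$

Draw independent test points $x^1,\dots,x^p$ and regard them as shared randomness. Run the short round for all of them at once. This is a protocol with $r$ rounds whose messages have at most $C\eta p^2$ bits. Treat all its rounds as long, and carry out Steps 1 and 2 of Lemma 5 at the right end only. That part of the proof does not use (d).

Up to rounding, we get
$$y=F_1^rv_r+\delta_{r+1},\qquad\mathbb E|\delta_{r+1}|^2\le C\eta p .$$
Let $t$ own $F_1$. Apply Lemma 3 conditionally on $\mathcal G_r$, with $M=\omega$. It gives $Z'$, with law $P_t$ given $(\mathcal G_r,\omega)$, such that $\mathbb E|Z_t^r-Z'|^2\le\kappa b$. The vector $F_1(Z')v_r$ has conditional mean zero and is within $C|Z_t^r-Z'|$ of $F_1^rv_r$. Thus $\bar y=\mathbb E[y\mid\mathcal G_r,\omega]$ satisfies
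$$\mathbb E|\bar y|^2\le C\eta p .$$

For each $i$, everything available to the original ensemble at $x^i$ is contained in $(\mathcal G_r,\omega)$. Apply Jensen's inequality and average over $i$. This bounds the required quantity by
$$\mathbb E\,\bar y^T\hat\Sigma\bar y,\qquad\hat\Sigma=\frac1p\sum_ix^i(x^i)^T .$$
For sub-Gaussian vectors, $\mathbb E[\|\hat\Sigma\|\mathbf 1\{\|\hat\Sigma\|>C\}]\le Ce^{-cp}$ by the usual net argument [22, Chapter 4]. Since $|\bar y|\le C\sqrt p$, the bound is at most $C\eta p$. ∎

### A.7 Proof of Theorem 3

(i) By (3), the map $L\mapsto\Gamma_t(L)$ is increasing, and $\Gamma_t(aL)\preceq a\Gamma_t(L)$ for $a\ge1$. So $\Gamma_t^r$ increases to a fixed point $\Gamma_t^\infty$ of (1).

Suppose $\Lambda_t^\infty\preceq(1+\delta)\Lambda_t^r$ for all $t$. Then $\Gamma_t^\infty\preceq(1+\delta)\Gamma_t^r$. Since $\Lambda\succeq cI$ and $\Gamma_s^r\preceq CI$, there is $\rho<1$ with $\sum_{s\ne t}\Gamma_s^r\preceq\rho\Lambda_t^{r+1}$. Hence
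$$\Lambda_t^\infty\preceq(1+\rho\delta)\Lambda_t^{r+1}.$$
Starting from $\delta\le C$ at $r=1$, we get $V_r\preceq(1+C\rho^r)V_\infty$. Thus $R_r-R_\infty\le C\rho^r$.

Apply Lemma 2(i) with $N=H^{-1}$, together with Lemma 2(ii). They show that the Merged predictor is within $C/p$ of $x^TH^{-1}d/\sqrt p$ in mean square. So
$$R_M=\frac1p\,\mathbb E\operatorname{tr}(\Sigma_\star H^{-1})+o(1).$$
Theorem 1(ii) gives $R_M\le R_r+o(1)$ for every fixed $r$. Hence $R_M\le R_\infty+o(1)$.

For the reverse inequality, fix $k$ and a small constant $\tau>0$. Consider
$$\theta_k=\tau\sum_{j<k}(I-\tau H)^jd=H^{-1}d-(I-\tau H)^kH^{-1}d .$$
Given the $Z_t$, the vector $H^{-1}d$ has covariance at most $\Lambda^{-1}$ and is uncorrelated with $\theta-H^{-1}d$. Also, $\|I-\tau H\|\le1-c$ outside an exponentially unlikely event. So $x^T\theta_k/\sqrt p$ has risk at most $R_M+C(1-c)^{2k}+o(1)$, with $C$ independent of $k$.

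After expanding $H$ and centering within clusters, this predictor is a sum of terms of the form (9). It can therefore be computed, up to $o(1)$ in mean square, with schedule $(0,k,0)$ and $B=O(p\log p)$. Theorem 1(i) yields
$$R_\infty\le R_{2k}\le R_M+C(1-c)^{2k}+o(1).$$
Letting $k\to\infty$ after $p\to\infty$ proves (i).

(ii) Let $z$ be a row of $Z_t$, with covariance $\Sigma_t$, and let $|y|=1$. Concentration and the Poincaré inequality give $\mathbb E(z^Ty)^4\le C$ and $\operatorname{Var}|z|^2\le Cp$. Hence $\mathbb E[|z|^2(z^Ty)^2]\ge cp-C\sqrt p$. For large $p$,
$$\mathbb E|(G_t-\mathbb EG_t)y|^2=\frac{n_t}{p^2}\Big(\mathbb E\big[|z|^2(z^Ty)^2\big]-|\Sigma_ty|^2\Big)\ge c .$$

Now $(\Lambda_t^j+G_t)A_t^jy=(\Gamma_t^j-G_t)y$, and the right side has second moment at least $c$. Restricting to the event $\|G_t\|\le C$ loses only $o(1)$. So $\mathbb E|A_t^jy|^2\ge c$, uniformly in $j$.

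The minimizer in (3) for $L=\Lambda_t^j$ is $y+A_t^jy$. Taking $j=1$ shows that $\Gamma_t^1\succeq cI$. For $j\ge1$, use the minimizer for $\Lambda_t^{j+1}$ as a competitor for $\Lambda_t^j$. This gives
$$y^T(\Gamma_t^{j+1}-\Gamma_t^j)y\ \ge\ c\,\lambda_{\min}\Big(\sum_{s\ne t}(\Gamma_s^j-\Gamma_s^{j-1})\Big).$$
By induction, $\Gamma_t^{r+1}-\Gamma_t^r\succeq c^{\,r+1}I$.

The eigenvalues of $V_r$ lie in a fixed compact subset of $(0,\infty)$. Hence $V_r-V_{r+1}\succeq c^{\,r+1}I$ after decreasing $c$. Taking the trace against $\Sigma_\star/p$, and decreasing $c$ again, completes the proof. ∎

### A.8 Proof of Corollary 4

By rotation invariance, all the matrices in (1) are scalar. For $\ell>0$, the Marchenko–Pastur theorem [23] says that $p^{-1}\mathbb E\operatorname{tr}(\ell I+G_t)^{-1}$ converges to the positive solution $m$ of
$$\frac1m=\ell+\frac{\alpha_t}{1+m}.$$
Therefore $\Gamma_t^j=(g_t^j+o(1))I$, where $g_t^0=0$ and $g_t^j$ is the positive root of

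$$g^2+(1+\ell-\alpha_t)g-\alpha_t\ell=0,\qquad\ell=\lambda+\sum_{s\ne t}g_s^{j-1}. \tag{10}$$

It follows that $R_r\to(\lambda+\sum_tg_t^r)^{-1}$.

As $\lambda\downarrow0$, we have $g_t^1\to\alpha_t-1$, so $R_1\to\gamma/(1-K\gamma)$. Applying the Marchenko–Pastur theorem to $\sum_tG_t$ in the formula for $R_M$ from Section A.7 gives $R_M\to\gamma/(1-\gamma)$.

Finally, let $K=2$ and $\alpha_1=\alpha_2=\alpha=1/(2\gamma)$. At the second step $\ell\to\alpha-1$, so (10) becomes $g^2=\alpha(\alpha-1)$. Thus
$$R_2\to\frac1{2\sqrt{\alpha(\alpha-1)}}=\frac{\gamma}{\sqrt{1-2\gamma}},$$
and both ratios follow. ∎
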